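\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{When Is an Unfolded Network a Variational Method?\\ A Sharp Depth Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
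\maketitle

\begin{abstract}
We ask whether a network obtained by unfolding a proximal algorithm can itself be a variational method. The setting is a finite-dimensional regularized least-squares problem of condition number $\kappa$. The network must handle every convex penalty through its proximity operator, and its weights are diagonal in the eigenbasis of the quadratic term. We first show that, at any depth, a network with fixed weights whose outputs minimize some regularized least-squares criterion has worst-case relative error at least $(\kappa-1)/(4(\kappa+1))$. We then call a network $n$-variational if any $n$ of its outputs are minimizers for a common penalty. Consider networks in which the data enter only as a scaled bias in each layer, in dimension at least three. For each $n\ge3$, the least depth of an $n$-variational network with relative error $\delta$ has exact order $\kappa^{n/4}\ln(1/\delta)$, when $\kappa\ge 11$ and $\delta\le\min\{1/n,1/\kappa\}$. The optimal network uses a discretized Abel integral of order $2/n$ as a memory across layers. For small $\delta$, the lower bound $\kappa^{n/4}$ extends to all fixed diagonal weights for two-channel signals, and to continuously data-dependent weights when there are enough channels.
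\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\paragraph{Inverse problem}
Let $T$ be an injective linear operator, such as an Abel integral, and let $y$ be a noisy observation of $Tx$. Following Chouzenoux, Della Valle and Pesquet~\cite{CDP21}, we discretize on common eigenvectors of $T^*T$ and $D^*D$, where $D$ is a regularization operator. The signal space is then an orthogonal sum
\[
\X=E_1\oplus\cdots\oplus E_K
\]
of $K$ \emph{modes}. Each mode has real dimension $q$, the number of channels: $q=1$ for real signals and $q=2$ for complex ones. A \emph{filter} is an operator $W$ which acts on each $E_\ell$ as a real scalar $W^{(\ell)}$.

\paragraph{Variational problem}
Set $A=T^*T+\tau D^*D$ and $b=T^*y$. For a proper lower semicontinuous convex penalty $g$, the regularized solution $S_g(b)$ solves
\begin{equation}\label{e:var}
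\underset{x\in\X}{\text{minimize}}\;\;\tfrac12\ip{x}{Ax}-\ip{b}{x}+g(x).
\end{equation}
We only use that $A$ is a filter with values $0<\chi=a_1\le a_2\le\dots\le a_K=\beta$. Its condition number is $\kappa=\beta/\chi$, and we assume that $\kappa>1$.

\paragraph{Neural network}
We consider all networks of depth $m$ of the form
\begin{equation}\label{e:net}
\begin{cases}
v_k=V_kb+\sum_{j<k}W_{k,j}x_j, & 1\le k\le m+1,\\
x_k=\prox_{\gamma_kg}(v_k), & 1\le k\le m,\\
N_g(b)=v_{m+1},
\end{cases}
\end{equation}
where $V_k$ and $W_{k,j}$ are filters and $\gamma_k>0$. We distinguish three nested classes.
\begin{itemize}
\item The network is \emph{adaptive} if the coefficients $V_k,W_{k,j},\gamma_k$ are continuous functions of $b$ and $(x_j,g(x_j))_{j<k}$.
\item It is \emph{fixed} if they depend on neither $b$ nor $g$. They may depend on $A$ in any way.
\item It is \emph{standard} if it is fixed, $V_k=\lambda_k\Id$ with $\lambda_k>0$ for $k\le m$, and $V_{m+1}=0$.
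\end{itemize}
The unfolded forward-backward network of~\cite{CDP21}, started from $0$, is standard for all choices of its constants and leakage factors. It stays standard if one adds momentum, skip connections between layers, or an averaged output. It becomes adaptive when continuous subnetworks compute its hyperparameters.

The authors of~\cite{CDP21} point out that truncation breaks the equivalence between the network and Problem~\eqref{e:var}, and their later work~\cite{CDP24} describes this relation as poorly understood. The network might still solve~\eqref{e:var} exactly for \emph{another} penalty, as the early-stopped linear Landweber iteration does. We measure how far this can be achieved.

\begin{definition}
Network~\eqref{e:net} is
\begin{enumerate}
\item \emph{$\delta$-accurate} if $\|N_g(b)-S_g(b)\|\le\delta\|S_g(b)\|$ for all $g$ and $b$;
\item \emph{$n$-variational} if, for all $g$ and all $b^1,\dots,b^n\in\X$, there is a proper function $\tilde g$, possibly nonconvex, such that each $N_g(b^i)$ solves~\eqref{e:var} with data $b^i$ and penalty $\tilde g$;
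\item \emph{variational} if it is $n$-variational for every $n$.
\end{enumerate}
\end{definition}
Thus $n$ observations cannot distinguish an $n$-variational network from a variational method. A network which admits, for each $g$, one penalty $\tilde g$ valid for all data is variational.

\paragraph{Related works and contributions}
Most structural results on such networks compare two inputs. This is the case for Lipschitz and averagedness certificates~\cite{CP20,CDP21,CDP24}, for learned resolvents~\cite{PRTW}, for networks made monotone by connecting all layers to the input and output~\cite{WDM}, and for the recent universality theorems for nonexpansive networks~\cite{Goujon,MFS}. In our terminology, monotonicity is the case $n=2$.

An implicit penalty requires cyclic monotonicity~\cite{Rock,GN}, hence a symmetric Jacobian, which common denoisers lack~\cite{RS}. It can be enforced by differentiating a learned potential~\cite{HLP,FBS}, but such networks do not approximate $S_g$ from evaluations of $\prox_g$. Operations that preserve proximity operators are studied in~\cite{Comb18}. The closest negative results are qualitative. Baillon, Combettes and Cominetti~\cite{BCC} showed that the limit cycles of periodic projections have no variational characterization. Saremi~\cite{Saremi} found strong restrictions on the weights of multilayer perceptrons that represent gradients. Cyclic monotonicity of finite order is classical~\cite{Asplund,BBBRW}, but we know of no earlier result relating an order $n\ge3$ to the depth of a network.

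Our proofs borrow several ideas. The construction combines Peaceman--Rachford splitting~\cite{LM} with Lubich's fractional quadrature~\cite{Lubich}. The lower bound is a finite-depth form of Bode's relation between gain and phase~\cite{Bode}; frequency methods were applied to convergence rates in~\cite{LRP,UPS}. Prescribing Hessians along a trajectory is a device used in~\cite{AK}.

We prove the following results, where $c>0$ is a universal constant.
\begin{enumerate}
\item A fixed variational network cannot be $\delta$-accurate for $\delta<(\kappa-1)/(4(\kappa+1))$, whatever its depth (Theorem~\ref{t:never}).
\item Let $K\ge3$, $n\ge3$, $\kappa^{n/4}\ge6$ and $0<\delta\le1/n$. For every such operator $A$, the least depth $m$ of a $\delta$-accurate $n$-variational standard network satisfies
\begin{equation}\label{e:law}
c\,\kappa^{n/4}\Big(1+\frac{\ln(1/\delta)}{n\ln n}\Big)\;\le\; m\;\le\;\Big\lceil\kappa^{n/4}\ln\frac{7\kappa}{\delta}\Big\rceil
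\end{equation}
(Theorems~\ref{t:upper} and~\ref{t:lower}). For each $n$, the two sides have the same order when $\delta\le1/\kappa$. The penalty $\tilde g$ can be made convex at a larger depth (Proposition~\ref{p:convex}).
\item For $K\ge3$ and small $\delta$, the bound $m\ge c\kappa^{n/4}$ holds for all fixed networks if $q\ge2$, and for all adaptive networks if $q\ge m+3$ (Theorem~\ref{t:general}). For accurate fixed networks with $K\ge3$ and $q\ge2$, the smallest achievable worst-case asymmetry of the Jacobian has order $1/\ln m$ (Corollary~\ref{c:jac}).
\end{enumerate}

\paragraph{Outline}
Section~\ref{s:not} translates the question into cyclic monotonicity. Section~\ref{s:up} constructs the networks and Section~\ref{s:low} proves the lower bounds. Section~\ref{s:ex} specializes the results to an integral operator.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
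\section{Notation}\label{s:not}

The class of proper lower semicontinuous convex functions on $\X$ is $\Gamma_0(\X)$. We recall that $x=\prox_{\gamma g}(v)$ if and only if $v-x\in\gamma\partial g(x)$. Throughout, $n\ge3$ and
\[
\alpha=\frac2n,\qquad \Lambda=\kappa^{n/4},\qquad
\Sigma_n=\{re^{\ii\theta}\mid r\ge0,\ |\theta|\le\pi/n\}.
\]
Note that $\Lambda^\alpha=\sqrt\kappa$. The principal power $w\mapsto w^\alpha$ maps the closed right half-plane onto $\Sigma_n$. Since $\ln\cos$ is concave,
\begin{equation}\label{e:power}
\re w>0\quad\Longrightarrow\quad\re(w^\alpha)\ge(\re w)^\alpha .
\end{equation}

A subset of $\X\times\X$ is \emph{$n$-cyclically monotone} if any of its elements $(x^i,b^i)_{1\le i\le n}$ satisfy
\begin{equation}\label{e:cyc}
\sum_{i=1}^n\ip{x^i}{b^i-b^{i+1}}\ge0,
\end{equation}
with indices taken modulo $n$. Repeating points shows that shorter cycles then satisfy the same inequality. A map $N$ has this property if $\{(N(b),b)\mid b\in\X\}$ has it. By Rockafellar's theorem~\cite{Rock}, a nonempty set has it for every $n$ if and only if it lies in the graph of $\partial F$ for some $F\in\Gamma_0(\X)$.

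\begin{lemma}\label{l:rock}
A network is $n$-variational if and only if every $N_g$ is $n$-cyclically monotone. If $\{(N_g(b),b-AN_g(b))\mid b\in\X\}$ is $n$-cyclically monotone for every $g$, the network is $n$-variational with $\tilde g\in\Gamma_0(\X)$.
\end{lemma}
\begin{proof}
Set $x^i=N_g(b^i)$ and $F=\frac12\ip{\cdot}{A\cdot}+\tilde g$. If each $x^i$ minimizes $F-\ip{b^i}{\cdot}$, then $F(x^i)-F(x^{i-1})\le\ip{b^i}{x^i-x^{i-1}}$, and summing gives~\eqref{e:cyc}. Conversely, every cycle in a set of $n$ points splits into cycles of length at most $n$. Rockafellar's theorem therefore gives $F$ with $b^i\in\partial F(x^i)$ for all $i$. Under the last hypothesis, it gives $\tilde g\in\Gamma_0(\X)$ with $b^i-Ax^i\in\partial\tilde g(x^i)$.
\end{proof}

A real linear operator $M$ is \emph{sectorial} if $\xi^*M\xi\in\Sigma_n$ for every complex vector $\xi$. This property is preserved by transposition, congruence and inversion.

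\begin{lemma}[Asplund~\cite{Asplund}]\label{l:asp}
A linear operator $M$ on a Euclidean space is $n$-cyclically monotone if and only if it is sectorial. If this holds for every $n$, then $M$ is symmetric.
\end{lemma}
\begin{proof}
Expand $b^i=\sum_{j=0}^{n-1}e^{2\pi\ii\, ij/n}\xi_j$. Then
\[
\sum_i\ip{Mb^i}{b^i-b^{i+1}}=n\sum_{j=1}^{n-1}\re\big[(1-e^{2\pi\ii j/n})\,\overline{\xi_j^*M\xi_j}\,\big].
\]
The argument of $1-e^{2\pi\ii j/n}$ is $\pi j/n-\pi/2$, so each term is nonnegative if $M$ is sectorial. For the converse, take $(\xi_1,\xi_{n-1})=(\xi,\bar\xi)$ and then $(\bar\xi,\xi)$, the other $\xi_j$ being zero. In the last case, $\xi^*M\xi$ is always real.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of $n$-variational networks}\label{s:up}

\subsection{Networks with memory}
Let $R\ge1$ and let $M(z)=\sum_{j\ge0}M_jz^j$, where the $M_j$ are filters, $\sum_j\|M_j\|R^j<+\infty$, and $M_0=\mu\Id$ with $\mu>0$. We associate with $M$ the standard network
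\begin{equation}\label{e:mem}
x_k=\prox_{g/\mu}\Big(\frac1\mu\Big(b-\sum_{j=1}^{k-1}M_jx_{k-j}\Big)\Big),\qquad
N_g(b)=\sum_{k=1}^m\omega_kx_k,\qquad
\omega_k=\frac{R^{2(k-1)}}{\sum_{j=0}^{m-1}R^{2j}}.
\end{equation}

\begin{proposition}\label{p:mem}
Let $B$ be a nonnegative filter and let $\nu>0$. Assume that
\[
M(z)^{(\ell)}-B^{(\ell)}\in\Sigma_n\quad\text{and}\quad\re M(z)^{(\ell)}\ge\nu
\]
for every $\ell$ and every $z$ with $|z|=R$. Then the following hold for every $g\in\Gamma_0(\X)$.
\begin{enumerate}
\item The set $\{(N_g(b),b-BN_g(b))\mid b\in\X\}$ is $n$-cyclically monotone.
\item $N_g$ is $\nu^{-1}$-Lipschitz.
\item $\|N_g(b)-S_g(b)\|^2\le\nu^{-2}\sum_{k=1}^m\omega_k\|f_k\|^2$, where $f_k=(A-\sum_{j<k}M_j)S_g(b)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Equip $\X^m$ with $\ip{\mathbf x}{\mathbf x'}_\omega=\sum_k\omega_k\ip{x_k}{x'_k}$ and set $(\mathbf M\mathbf x)_k=\sum_{j=0}^{k-1}M_jx_{k-j}$. The layers satisfy
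\begin{equation}\label{e:stack}
b=(\mathbf M\mathbf x)_k+u_k,\qquad u_k\in\partial g(x_k).
\end{equation}
For a complex sequence $\boldsymbol\xi$, let $\hat\xi(z)=\sum_k\xi_kz^{k-1}$. Parseval's identity gives
\[
\sum_k\omega_k\,\xi_k^*(\mathbf M\boldsymbol\xi)_k=\frac{\omega_1}{2\pi}\int_{-\pi}^\pi\hat\xi(Re^{\ii\theta})^*M(Re^{\ii\theta})\hat\xi(Re^{\ii\theta})\,d\theta .
\]
Hence, for this scalar product, $\mathbf M-B$ is sectorial and $\ip{\mathbf x}{\mathbf M\mathbf x}_\omega\ge\nu\|\mathbf x\|_\omega^2$.

1. Take inputs $b^1,\dots,b^n$, with layers $\mathbf x^i$ and outputs $N^i$. By~\eqref{e:stack},
\[
\sum_i\ip{N^i}{b^i-b^{i+1}}=\sum_k\omega_k\sum_i\ip{x_k^i}{u_k^i-u_k^{i+1}}+\sum_i\ip{\mathbf x^i}{\mathbf M(\mathbf x^i-\mathbf x^{i+1})}_\omega .
\]
The first term is nonnegative because $\partial g$ is cyclically monotone. By Lemma~\ref{l:asp} and Jensen's inequality, the second is at least
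\[
\tfrac12\sum_i\|B^{1/2}(\mathbf x^i-\mathbf x^{i+1})\|_\omega^2\ge\tfrac12\sum_i\|B^{1/2}(N^i-N^{i+1})\|^2=\sum_i\ip{N^i}{B(N^i-N^{i+1})}.
\]

2. For two inputs, \eqref{e:stack} gives $\ip{N^1-N^2}{b^1-b^2}\ge\nu\|\mathbf x^1-\mathbf x^2\|_\omega^2\ge\nu\|N^1-N^2\|^2$.

3. Let $\hat x=S_g(b)$, $\hat u=b-A\hat x\in\partial g(\hat x)$ and $d_k=x_k-\hat x$. Then $(\mathbf M\mathbf d)_k+u_k-\hat u=f_k$. Monotonicity of $\partial g$ yields $\nu\|\mathbf d\|_\omega^2\le\ip{\mathbf d}{\mathbf f}_\omega$. Finally, $\|N_g(b)-\hat x\|\le\|\mathbf d\|_\omega$.
\end{proof}

\subsection{Fractional memories}
The symbol $M$ should go from a multiple of the identity at $z=0$ to $A$ at $z=1$ without leaving $\Sigma_n$. This suggests a conformal map onto the sector. Set
\begin{equation}\label{e:abel}
\mu=\sqrt{\chi\beta},\qquad
\Theta=\frac{(A/\mu)^{n/2}-\Id}{(A/\mu)^{n/2}+\Id},\qquad
M(z)=\mu\Big(\frac{\Id+z\Theta}{\Id-z\Theta}\Big)^{\alpha},
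\end{equation}
all operations being performed mode by mode. Then $\|\Theta\|=r$, where $r=(\Lambda-1)/(\Lambda+1)$.

\begin{theorem}\label{t:upper}
Network~\eqref{e:mem}, with symbol~\eqref{e:abel} and $R=r^{-1/2}$, is $n$-variational and $(2/\chi)$-Lipschitz at every depth $m$. It satisfies
\[
\|N_g(b)-S_g(b)\|\le\frac{6\kappa}{\sqrt{r^{-m}-1}}\,\|S_g(b)\|.
\]
In particular, for $0<\delta\le1$, it is $\delta$-accurate as soon as $m\ge\kappa^{n/4}\ln(7\kappa/\delta)$.
\end{theorem}
\begin{proof}
The symbol is analytic for $|z|<1/r$, and $M(1)=A$. For $|z|=R$, the number $w=(1+z\Theta^{(\ell)})/(1-z\Theta^{(\ell)})$ satisfies $\re w\ge1/Q$ and $|w|\le Q$, where
\[
Q=\frac{1+\sqrt r}{1-\sqrt r}\le\frac{2(1+r)}{1-r}=2\Lambda .
\]
By~\eqref{e:power}, $M(z)^{(\ell)}$ lies in $\Sigma_n$, has real part at least $\chi/2$, and has modulus at most $2\beta$. Proposition~\ref{p:mem} applies with $B=0$ and $\nu=\chi/2$. Together with Lemma~\ref{l:rock}, it proves the first sentence.

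Next, $\sum_{k\ge1}f_kz^{k-1}=(1-z)^{-1}(A-M(z))S_g(b)$, and this function is analytic for $|z|<1/r$. The mean of $|1-z|^{-2}$ over $|z|=R$ is $(R^2-1)^{-1}$. By Parseval's identity,
\[
\sum_{k=1}^m\omega_k\|f_k\|^2\le\frac{R^2-1}{R^{2m}-1}\cdot\frac{9\beta^2\|S_g(b)\|^2}{R^2-1}=\frac{9\beta^2\|S_g(b)\|^2}{r^{-m}-1}.
\]
This gives the error bound. The last claim follows from $1/r\ge e^{2/\Lambda}$.
\end{proof}

\begin{remark}
We have $M_j=\mu c_j\Theta^j$, where $\sum_jc_jz^j=((1+z)/(1-z))^\alpha$. Up to a constant factor, the $c_j$ are the weights of the fractional trapezoidal rule~\cite{Lubich} for the Abel integral of order $\alpha$. Here this integral acts on the layer index. The choice $\alpha=1$ would give Peaceman--Rachford splitting.
\end{remark}

A slower network keeps the forward-backward weights of~\cite{CDP21} and provides a convex penalty. Write $(1-z)^\alpha=1-\sum_{j\ge1}w_jz^j$, where $w_j\ge0$ and $\sum_jw_j=1$.

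\begin{proposition}\label{p:convex}
Let $n\ge5$ and $\lambda=1/\beta$. The network
\[
x_k=\prox_{\lambda g}\Big((\Id-\lambda A)\sum_{j=1}^{k-1}w_jx_{k-j}+\lambda b\Big),\qquad N_g(b)=\frac1m\sum_{k=1}^mx_k,
\]
is $n$-variational with $\tilde g\in\Gamma_0(\X)$. It is $(1/\chi)$-Lipschitz and $(\sqrt5\,\kappa\,m^{-2/n})$-accurate.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{p:mem} and Lemma~\ref{l:rock} with $M(z)=A+(1-z)^\alpha(\beta\Id-A)$, $R=1$, $B=A$ and $\nu=\chi$. Since $1-\sum_{j<k}w_j=\prod_{1\le j<k}(1-\alpha/j)\le k^{-\alpha}$, we have $\|f_k\|\le\beta k^{-\alpha}\|S_g(b)\|$. Moreover $\frac1m\sum_{k\le m}k^{-2\alpha}\le m^{-2\alpha}/(1-2\alpha)\le5m^{-2\alpha}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds on the depth}\label{s:low}

All layers use the same penalty. We show that they can nevertheless see unrelated Hessians. Rotating these Hessians from layer to layer then produces polynomials of degree less than $m$ with values in $\Sigma_n$.

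\subsection{Virtual linear network}
The \emph{history} of a pair $(g,b)$ is $(b,(x_k,g(x_k))_{k\le m})$. The pair is \emph{regular} if $g$ is finite, strictly convex, and differentiable at $x_1,\dots,x_m$.

Fix a network and an open set $\mathcal O$ that contains the history of a regular pair. Among the regular pairs with history in $\mathcal O$, choose $(g_0,b_0)$ so that the number of distinct points among its layers $x_1^0,\dots,x_m^0$ is maximal. Let $\bar k$ be the least $j$ with $x_j^0=x_k^0$, and let $\K=\{k\mid\bar k=k\}$. A subspace $\Z$ is \emph{admissible} if it is a sum of subspaces of the modes and if, unless the network is fixed, it is orthogonal to $b_0,x_1^0,\dots,x_m^0$. We denote by $\Pi$ the orthogonal projection onto $\Z$. It commutes with every filter.

\begin{lemma}\label{l:probe}
Let $\Z$ be admissible and let $(H_k)_{k\in\K}$ be symmetric positive definite operators on $\Z$. With the coefficients of the history of $(g_0,b_0)$, define $\Phi\colon\Z\to\Z$ by
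\begin{equation}\label{e:lin}
y_k=(\Id+\gamma_kH_{\bar k})^{-1}\Big(V_ke+\sum_{j<k}W_{k,j}y_j\Big),\qquad\Phi e=V_{m+1}e+\sum_{j\le m}W_{m+1,j}y_j .
\end{equation}
Then $y_k=y_{\bar k}$ for all $k$. Moreover, there is a finite convex function $g$ such that
\begin{equation}\label{e:der}
(\forall e\in\Z)\qquad\lim_{\varepsilon\to0}\varepsilon^{-1}\Pi\big(N_g(b_0+\varepsilon e)-N_g(b_0)\big)=\Phi e .
\end{equation}
If the network is fixed, $N_g$ is differentiable at $b_0$. If it is $n$-variational, $\Phi$ is sectorial.
\end{lemma}
\begin{proof}
Extend each $H_k$ by the identity on $\Z^\perp$, set $u_k^0=\nabla g_0(x_k^0)$, and let
\[
g(x)=\max_{k\in\K}\Big[g_0(x_k^0)+\ip{u_k^0}{x-x_k^0}+\sigma\sqrt{\sigma^2+\ip{x-x_k^0}{H_k(x-x_k^0)}}-\sigma^2\Big].
\]
This function is strictly convex. By strict convexity of $g_0$, at $x_k^0$ the $k$-th tangent plane lies strictly above the others. For small $\sigma>0$, only the $k$-th term is therefore active near $x_k^0$. There, $g$ is smooth and $\nabla g(x)=u_k^0+\theta(x)H_k(x-x_k^0)$, where $\theta$ is continuous and $\theta(x_k^0)=1$. So $g$ and $g_0$ have the same values and gradients at the points $x_k^0$. By induction on the layers, $(g,b_0)$ has the same history as $(g_0,b_0)$. For a fixed network, differentiability at $b_0$ follows from the inverse function theorem.

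The history of $(g,b_0+\varepsilon e)$ depends continuously on $\varepsilon$. For small $\varepsilon$, this pair is thus regular, its history is in $\mathcal O$, and layers that were distinct remain distinct. By maximality, layers that were equal remain equal: $x_k=x_{\bar k}$. The equation of layer $k$ is
\[
v_k=x_k+\gamma_k\big(u_k^0+\theta(x_k)H_{\bar k}(x_k-x_k^0)\big).
\]
If the network is fixed, we subtract this equation at $\varepsilon=0$. Otherwise we use $\Pi b_0=\Pi x_j^0=0$, which also gives $\Pi u_k^0=0$. In both cases,
\[
\Pi(x_k-x_k^0)=\big(\Id+\gamma_k\theta(x_k)H_{\bar k}\big)^{-1}\Big(\varepsilon V_ke+\sum_{j<k}W_{k,j}\Pi(x_j-x_j^0)\Big),
\]
with the coefficients of the perturbed history. These converge as $\varepsilon\to0$, so $\varepsilon^{-1}\Pi(x_k-x_k^0)\to y_k$. This proves $y_k=y_{\bar k}$, and the same computation for the output proves~\eqref{e:der}. Finally, apply~\eqref{e:cyc} to the inputs $b_0+\varepsilon e^i$ with $e^i\in\Z$, divide by $\varepsilon^2$, let $\varepsilon\to0$, and use Lemma~\ref{l:asp}.
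\end{proof}

Since $y_k=y_{\bar k}$, we may merge equal layers. With $J_k=(\Id+\gamma_kH_k)^{-1}$ and the filters $\widetilde W_{k,j}=\sum_{i<k,\ \bar\imath=j}W_{k,i}$, recursion~\eqref{e:lin} becomes
\begin{equation}\label{e:red}
(\forall k\in\K)\quad y_k=J_k\Big(V_ke+\sum_{j\in\K,\,j<k}\widetilde W_{k,j}y_j\Big),\qquad
\Phi e=V_{m+1}e+\sum_{j\in\K}\widetilde W_{m+1,j}y_j .
\end{equation}

\begin{remark}\label{r:fixed}
Suppose that the network is fixed. The $J_k$ range independently over the symmetric operators with spectrum in $]0,1[$. If the network is $n$-variational, then by continuity~\eqref{e:red} is sectorial for all spectra in $[0,1]$. Next, let $J$ be the orthogonal projection onto a line of $\Z$. Take $H_k=h(\Id-J)+h^{-1}J$ for all $k$ and let $h\to+\infty$ in~\eqref{e:lin} and~\eqref{e:red}. We find that~\eqref{e:red} with $J_k\equiv J$ computes $N_g$ on $\Z$, for $g$ the indicator function of this line. If the line is spanned by $w$, then $S_g=ww^\top/\ip{w}{Aw}$.
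\end{remark}

\subsection{Variational networks are inaccurate}

\begin{theorem}\label{t:never}
If a fixed network is variational and $\delta$-accurate, then $\delta\ge\dfrac{\kappa-1}{4(\kappa+1)}$.
\end{theorem}
\begin{proof}
Let $\Z\simeq\R^2$ be spanned by a unit vector of $E_1$ and one of $E_K$. By Lemmas~\ref{l:probe} and~\ref{l:asp}, $\Phi$ is symmetric on an open set of symmetric matrices $(J_k)_{k\in\K}$. Being polynomial, it is symmetric for all of them. By~\eqref{e:red}, $\Phi-V_{m+1}$ is a sum of terms
\[
\Psi=D_sJ_{k_s}D_{s-1}\cdots D_1J_{k_1}D_0,
\]
one for each nonempty subset $\{k_1<\dots<k_s\}$ of $\K$, with diagonal matrices $D_i$. These terms have different multidegrees, so each is symmetric.

We claim that $\Psi_{12}\equiv0$ when $s\ge2$. Write $\Psi=GJ_{k_1}\diag(d_1,d_2)$ and $G=G'J_{k_2}D_1$. Comparing the coefficients of the entries of $J_{k_1}$ in $\Psi_{12}=\Psi_{21}$ gives
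\[
G_{12}d_2=0,\qquad G_{11}d_2=G_{22}d_1,\qquad\Psi_{12}=G_{11}d_2(J_{k_1})_{12}.
\]
Suppose that $G_{11}d_2\not\equiv0$. Then $d_2\ne0$ and the first row of $G'$ is not identically zero. Also $G_{22}\not\equiv0$, so $(D_1)_{22}\ne0$. It follows that $G_{12}=(G'J_{k_2})_{12}(D_1)_{22}\not\equiv0$, a contradiction.

Thus $\Phi_{12}$ is a linear combination of the entries $(J_k)_{12}$. It takes the same value for the projections onto the lines spanned by $(1,2)$ and $(2,1)$. By Remark~\ref{r:fixed}, accuracy at the input $(0,1)$ for these two lines gives
\[
\frac{2(1-\sqrt5\,\delta)}{4\chi+\beta}\le\Phi_{12}\le\frac{2(1+\sqrt5\,\delta)}{\chi+4\beta}.
\]
Hence $\sqrt5\,\delta\ge3(\kappa-1)/(5(\kappa+1))$, and $3/(5\sqrt5)>1/4$.
\end{proof}

\begin{remark}
The single layer $b\mapsto\prox_{\lambda g}(\lambda b)$, with $\lambda=2/(\chi+\beta)$, is variational and $(\kappa-1)/(\kappa+1)$-accurate. Among fixed variational networks, unlimited depth thus gains at most a factor $4$.
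\end{remark}

\subsection{Polynomials with values in a sector}
The next lemma says that a small phase allows only a small change of gain.

\begin{lemma}\label{l:bode}
There is a universal constant $C_0\ge1$ with the following property. Let $P$ be a nonzero real polynomial of degree at most $m$ which maps the unit circle into $\Sigma_n$. Then $P(0)>0$ and
\[
(C_0m)^{-\alpha}\le P(1)/P(0)\le(C_0m)^{\alpha}.
\]
\end{lemma}
\begin{proof}
By the maximum principle, $P$ maps the closed disc into $\Sigma_n$. Either $P$ is a positive constant, or it maps the open disc into the interior of $\Sigma_n$. So $P^{1/\alpha}$ has positive real part on the open disc, and it is real on $[0,1[$. Harnack's inequality gives
\begin{equation}\label{e:harnack}
0\le s\le s'<1\quad\Longrightarrow\quad\Big|\ln\frac{P(s')}{P(s)}\Big|\le\alpha\ln\frac{2(1-s)}{1-s'} .
\end{equation}
To reach the boundary, let $F(\theta)=\sum_{|j|<m}(1-|j|/m)e^{\ii j\theta}$ be the Fej\'er kernel. Checking on monomials, we have
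\[
P'(1)=\frac{m}{\pi}\int_{-\pi}^\pi\im P(e^{\ii\theta})\sin(m\theta)F(\theta)\,d\theta .
\]
Since $0\le F(\theta)\le\min\{m,1/(m\sin^2(\theta/2))\}$, the kernel $F$ is at most five times the Poisson kernel at $\rho=1-1/m$. Moreover $|\im P|\le\tan(\pi\alpha/2)\re P\le3\alpha\re P$, because $\alpha\le2/3$. Hence $|P'(1)|\le30\alpha mP(\rho)$. Applying this to $z\mapsto P(sz)$, we get
\[
|P'(s)|\le60\alpha mP(s\rho)\qquad(1/2\le s\le1).
\]
Let $0<\varepsilon\le1/2$ and $s_0=1-\varepsilon/m$. For $s\in[s_0,1]$ we have $1-2/m\le s\rho\le s_0$, so~\eqref{e:harnack} gives $P(s\rho)\le(4/\varepsilon)^{2/3}P(s_0)$. Integrating over $[s_0,1]$,
\[
|P(1)-P(s_0)|\le152\,\varepsilon^{1/3}\alpha P(s_0).
\]
With $\varepsilon=304^{-3}$, we obtain $|\ln(P(1)/P(s_0))|\le\alpha$. We conclude by~\eqref{e:harnack} with $(s,s')=(0,s_0)$, and $C_0=2e/\varepsilon$.
\end{proof}

\subsection{Sharp bound for standard networks}

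\begin{theorem}\label{t:lower}
Let $K\ge3$, $q\ge1$ and $0<\delta<1$. The depth of a $\delta$-accurate $n$-variational standard network satisfies
\begin{equation}\label{e:low1}
m\ge\frac1{C_0}\Big(\kappa\,\frac{1-\delta}{1+\delta}\Big)^{n/4}.
\end{equation}
If in addition $\delta\le1/n$ and $\kappa^{n/4}\ge6$, the lower bound in~\eqref{e:law} holds.
\end{theorem}
\begin{proof}
We use~\eqref{e:red} and Remark~\ref{r:fixed} with $\Z=\X$.

\paragraph{The output weights are scalar.}
Take $J_k=ww^\top$ for one index $k$ and a unit vector $w$, and $J_j=0$ for $j\ne k$. Then $\Phi=\lambda_k\widetilde W_{m+1,k}ww^\top$. Monotonicity of $\Phi$ forces $\widetilde W_{m+1,k}w\in[0,+\infty[\,w$. As $w$ is arbitrary, $\widetilde W_{m+1,k}=\omega_k\Id$ with $\omega_k\ge0$.

\paragraph{The connections between layers are sectorial.}
Let $\ell\in\{1,K\}$ and let $L_\ell=(\widetilde W_{k,j}^{(\ell)})_{k,j\in\K}$, a strictly lower triangular matrix. Set
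\[
G_\ell=\diag(\omega_k)\,(\Id-L_\ell)^{-1}\diag(\lambda_k).
\]
Choose a unit vector $e_\ell\in E_\ell$, and unit vectors $e',e''$ in two other modes. Given $\eta\in\C^{\K}$, let $J_k$ be the projection onto the line spanned by
\[
w_k=e_\ell+\varepsilon(\re\eta_k\,e'+\im\eta_k\,e'').
\]
For the complex input $e=e'+\ii e''$, we have $w_k^\top e=\varepsilon\eta_k$. Therefore $y_k=s_kw_k$, where
\[
\|w_k\|^2s_k=\varepsilon\lambda_k\eta_k+\sum_{j<k}\big((L_\ell)_{k,j}+O(\varepsilon^2)\big)s_j .
\]
It follows that $e^*\Phi e=\varepsilon\sum_k\omega_k\bar\eta_ks_k=\varepsilon^2\eta^*G_\ell\eta+O(\varepsilon^4)$. Hence $G_\ell$ is sectorial.

If $\omega_j=0$, row $j$ of $G_\ell$ vanishes. So does column $j$, since $G_\ell+G_\ell^\top$ is positive semidefinite. The matrix $(\Id-L_\ell)^{-1}$ thus has a zero block in the rows with $\omega_k>0$ and the columns with $\omega_j=0$, and its inverse has the same zero block. For signals in $E_1\oplus E_K$, the layers with $\omega_j=0$ have no effect on the output. We delete them from $\K$ and define
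\[
M_\ell=\Delta(\Id-L_\ell)\Delta^{-1},\qquad\Delta=\diag\big(\sqrt{\omega_k/\lambda_k}\big),\qquad\xi=\big(\sqrt{\omega_k\lambda_k}\big)_{k\in\K}.
\]
Then $G_\ell=\diag(\xi)M_\ell^{-1}\diag(\xi)$. So $M_\ell$ is sectorial and lower triangular, with unit diagonal.

\paragraph{Use of accuracy.}
Take for $g$ the indicator function of the line spanned by $w=\sqrt{1-t}\,e_1+\sqrt t\,e_K$, and take $b=w$. Remark~\ref{r:fixed} gives
\begin{equation}\label{e:acc}
(\forall t\in[0,1])\qquad\Big|\big((1-t)\chi+t\beta\big)\,\xi^\top\big((1-t)M_1+tM_K\big)^{-1}\xi-1\Big|\le\delta .
\end{equation}
For $\zeta\in\C$, let $M_\ell(\zeta)$ be the lower triangular matrix with entries $\zeta^{k-j}(M_\ell)_{k,j}$. For $\zeta\neq0$, it is the conjugate of $M_\ell$ by $\diag(\zeta^k)$, which is unitary when $|\zeta|=1$. Thus $P_\ell(\zeta)=\xi^\top M_\ell(\zeta)^{-1}\xi$ is a real polynomial of degree less than $m$ which maps the unit circle into $\Sigma_n$. We have
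\[
P_1(0)=P_K(0)=\|\xi\|^2,\qquad P_1(1)\ge\frac{1-\delta}{\chi},\qquad P_K(1)\le\frac{1+\delta}{\beta}.
\]
Lemma~\ref{l:bode} gives $P_1(1)\le(C_0m)^{2\alpha}P_K(1)$, which proves~\eqref{e:low1}. It also gives
\begin{equation}\label{e:xi}
\|\xi\|^2\le2(C_0m)^\alpha/\beta .
\end{equation}

\paragraph{The logarithmic factor.}
Assume that $\delta\le1/n$ and $\Lambda\ge6$. Then~\eqref{e:low1} yields $m\ge\Lambda/(2C_0)$. Define $Q$ by $Q^{2\alpha}=\kappa/(1+2\alpha)$, and let $\rho=(Q-1)/(Q+1)$. We have $Q\ge\Lambda/e>2$, hence $\ln(1/\rho)\le4e/\Lambda$.

For a complex unit vector $\eta$, the polynomial $\zeta\mapsto\eta^*M_\ell(\zeta)\eta$ maps the disc into $\Sigma_n$ and equals $1$ at $0$. Apply the Schwarz lemma to its $(1/\alpha)$-th power, which takes its values in the right half-plane, and use~\eqref{e:power}. We get
\[
|\zeta|=\rho\quad\Longrightarrow\quad\re\big(\eta^*M_\ell(\zeta)\eta\big)\ge Q^{-\alpha}\quad\text{and}\quad|\eta^*M_\ell(\zeta)\eta|\le Q^\alpha .
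\]
Let $s\in\C$ satisfy $|s|\le s_1$, where $s_1=(1+\alpha)/\kappa<1$. For $|\zeta|=\rho$, it follows that
\[
\big\|(M_1(\zeta)+sM_K(\zeta))^{-1}\big\|\le\frac1{Q^{-\alpha}-s_1Q^\alpha}=\frac{\sqrt{\kappa(1+2\alpha)}}{\alpha}\le n\sqrt\kappa .
\]
The function $\zeta\mapsto\xi^\top(M_1(\zeta)+sM_K(\zeta))^{-1}\xi$ is a polynomial of degree less than $m$. Its modulus at $\zeta=1$ is therefore at most $\rho^{-m}n\sqrt\kappa\,\|\xi\|^2$. Now set
\[
f(s)=(\chi+s\beta)\,\xi^\top(M_1+sM_K)^{-1}\xi-1 .
\]
This function is analytic for $|s|\le s_1$, and $|\chi+s\beta|\le3\chi$ there. By~\eqref{e:xi},
\[
|f(s)|\le1+6n\,(C_0m/\Lambda)^\alpha\rho^{-m}\le\Gamma,\qquad\text{where}\quad\ln\Gamma=\ln(7n)+(C_0+4e)\frac m\Lambda .
\]
By~\eqref{e:acc}, $|f|\le\delta$ on $[0,s_1]$. For an analytic function with these two bounds, the Beurling--Nevanlinna theorem~\cite[Section 4.5]{Ransford} states that
\[
\ln|f(s)|\le\ln\Gamma-\frac2\pi\arcsin\Big(\frac{s_1-|s|}{s_1+|s|}\Big)\ln\frac\Gamma\delta .
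\]
At $s=-1/\kappa$ we have $f(s)=-1$, and the argument of the arcsine is $1/(n+1)$. Hence
\[
\frac{\ln(1/\delta)}{3n}\le\ln(7n)+(C_0+4e)\frac m\Lambda .
\]
Since $m/\Lambda\ge1/(2C_0)$, the right-hand side is at most a universal multiple of $(m/\Lambda)\ln n$. This proves the lower bound in~\eqref{e:law}.
\end{proof}

\subsection{General filters and adaptive networks}
With several channels, the rotation can take place inside a mode. No assumption on the filters $V_k$ is then needed.

\begin{theorem}\label{t:general}
Let $K\ge3$. Consider a $\delta$-accurate $n$-variational network, which is either fixed with $q\ge2$, or adaptive with $q\ge m+3$. For every $s>0$ such that $\delta_s=\delta\sqrt{2+2sa_2/a_1}<1$,
\begin{equation}\label{e:low2}
m\ge\frac1{C_0}\Big(\frac{1+s\kappa}{1+s}\cdot\frac{1-\delta_s}{1+\delta_s}\Big)^{n/4}.
\end{equation}
In particular, $m\ge\kappa^{n/4}/(3C_0)$ if $\delta^2\le a_1/(4n^3a_2)$.
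\end{theorem}
\begin{proof}
Let $H$ be a real symmetric positive definite $2\times2$ matrix. For $\ell\in\{1,K\}$, set
\[
\hat x_\ell=(\diag(a_2,a_\ell)+H)^{-1}(1,0)^\top .
\]
Given a history, run~\eqref{e:lin} on $\R^2$ with its coefficients, with $e=(1,0)$, with all Hessians equal to $H$, and with each filter $W$ replaced by $\diag(W^{(2)},W^{(\ell)})$. Let $r_\ell$ be the first coordinate of the output. It is a continuous function of the history.

\paragraph{A test problem.}
Choose orthonormal vectors $e'_1,e'_K\in E_2$ and unit vectors $e_\ell\in E_\ell$. Take the quadratic penalty whose Hessian is $H$ on each of the two planes with basis $(e'_\ell,e_\ell)$, and the identity on their orthogonal complement. Take $b=e'_1/\|\hat x_1\|+e'_K/\|\hat x_K\|$. This pair is regular, and $\|S_g(b)\|=\sqrt2$. At its history, accuracy gives $|r_\ell-(\hat x_\ell)_1|\le\sqrt2\,\delta\|\hat x_\ell\|$. Fix $\varepsilon>0$, and apply Lemma~\ref{l:probe} with the open set $\mathcal O$ defined by
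\begin{equation}\label{e:O}
|r_\ell-(\hat x_\ell)_1|<\sqrt2\,\delta\|\hat x_\ell\|+\varepsilon,\qquad\ell\in\{1,K\}.
\end{equation}

\paragraph{Rotating Hessians.}
For $\ell\in\{1,K\}$, choose an admissible subspace $\Z$ which is the sum of a plane of $E_2$ and a plane of $E_\ell$. In the adaptive case this is possible because $b_0,x_1^0,\dots,x_m^0$ impose at most $m+1$ conditions in each mode. Identify $\Z$ with $\C^2$. For $|\zeta|=1$, set $U=\diag(1,\bar\zeta)$ and $H_k=U^kHU^{-k}$. These Hermitian matrices are symmetric positive definite as real operators. For $e=(1,0)$, the vectors $z_k=U^{-k}y_k$ satisfy
\[
z_k=(\Id+\gamma_kH)^{-1}\Big(V_k^{(2)}e+\sum_{j\in\K,\,j<k}\diag\big(\widetilde W_{k,j}^{(2)},\,\zeta^{k-j}\widetilde W_{k,j}^{(\ell)}\big)z_j\Big),\qquad k\in\K .
\]
The first coordinate of $\Phi e$ is therefore a real polynomial $P_\ell(\zeta)$ of degree less than $m$. At $\zeta=0$ the weights of mode $\ell$ disappear, so $P_1(0)=P_K(0)$. At $\zeta=1$, we have $P_\ell(1)=r_\ell$, which satisfies~\eqref{e:O}. The operator $\Phi$ is complex linear, and its compression to the first plane is the multiplication by $P_\ell(\zeta)$. As $\Phi$ is sectorial, $P_\ell(\zeta)\in\Sigma_n$. Lemma~\ref{l:bode} then gives $P_1(1)\le(C_0m)^{2\alpha}P_K(1)$; this also holds trivially if $P_1=0$.

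\paragraph{Conclusion of the proof.}
Let $t^2=sa_2/a_1$ and $H=h\,ww^\top+h^{-1}\Id$ with $w=(t,-1)$. As $h\to+\infty$, we have $\hat x_\ell\to(1,t)/(a_2+t^2a_\ell)$. Letting $\varepsilon\to0$ and then $h\to+\infty$, we obtain
\[
\frac{1-\delta_s}{a_2(1+s)}\le(C_0m)^{2\alpha}\frac{1+\delta_s}{a_2(1+s\kappa)},
\]
which is~\eqref{e:low2}. For the last claim, take $s=n$. Then $\delta_s\le1/n$, and $\big((1-1/n)(1+1/n)^{-2}\big)^{n/4}\ge1/3$.
\end{proof}

The same polynomials give information on networks that are not even monotone. Define the \emph{asymmetry} of a network as the supremum of $\|N_g'(b)-N_g'(b)^\top\|$ over all $g\in\Gamma_0(\X)$ and all points $b$ where the Jacobian $N_g'(b)$ exists.

\begin{corollary}\label{c:jac}
Let $K\ge3$ and $q\ge2$. There are $\delta_0,c_1,c_2>0$, depending only on $A$, such that the following holds for $0<\delta\le\delta_0$. For all sufficiently large $m$, the infimum of the asymmetry over $\delta$-accurate fixed networks of depth $m$ lies between $c_1/\ln m$ and $c_2/\ln m$.
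\end{corollary}
\begin{proof}
Consider a $\delta$-accurate fixed network with asymmetry $\mathcal A$, and construct $P_1,P_K$ as above with $s=1$. This construction does not use the $n$-variational property. If $\delta_0$ and $\varepsilon$ are small and $h$ is large, then $P_1(1)-P_K(1)\ge(\kappa-1)/(4a_2(\kappa+1))$. By Lemma~\ref{l:probe}, $|\im P_\ell|\le\mathcal A/2$ on the unit circle. Moreover,
\[
P_\ell(1)-P_\ell(0)=\frac1\pi\int_{-\pi}^\pi\im P_\ell(e^{\ii\theta})\sum_{k=1}^m\sin(k\theta)\,d\theta .
\]
The sum of sines is bounded by $\min\{m,1/|\sin(\theta/2)|\}$, so this quantity is $O(\mathcal A\ln m)$. Since $P_1(0)=P_K(0)$, the lower bound follows.

For the upper bound, use Theorem~\ref{t:upper} with the largest $n$ such that $\kappa^{n/4}\ln(7\kappa/\delta)\le m$. Then $n\sim4\ln m/\ln\kappa$. The Jacobians of this network are sectorial and have norm at most $2/\chi$. Its asymmetry is thus at most $(4/\chi)\sin(\pi/n)$.
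\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}\label{s:ex}

Let $T$ be the Abel operator of order one, that is, integration on $[0,1]$. Let $D^*D=(T^*T)^{-1}$ be the first-order regularization used in~\cite{CDP21}. On the first $K$ eigenvectors, $A$ has the eigenvalues
\[
\sigma_p+\frac{\tau}{\sigma_p},\qquad\sigma_p=\frac{4}{\pi^2(2p+1)^2},\qquad0\le p<K .
\]
For fixed $\tau>0$ and large $K$, the condition number has order $K^2$. By~\eqref{e:law}, for each $n\geq3$ and $\delta\le1/\kappa$, the least depth of a $\delta$-accurate $n$-variational standard network has order
\[
K^{n/2}\ln(1/\delta).
\]
Order $n=4$ is therefore available within the usual budget $O(\kappa\ln(1/\delta))$ of the forward-backward algorithm. Each further observation multiplies the required depth by a factor of order $\sqrt K$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
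\section{Conclusion}

A fixed network of the form~\eqref{e:net} cannot be both accurate and variational for all convex penalties. For standard networks, the loss is now quantified. At a fixed accuracy, the number of observations on which such a network can pass for a variational method grows like $\ln m$. The proportionality constant tends to $4/\ln\kappa$ as $\delta\to0$, and a fractional memory attains it. The Lipschitz constant of the resulting network is at most twice the worst-case constant $1/\chi$ of the exact solution map.

The lower bounds concern architectures that must work for every convex penalty. They say nothing about a network tailored to one penalty, or about weights that mix the modes. We also leave open the factor $n\ln n$ in~\eqref{e:law} and the optimal depth when $\tilde g$ is required to be convex.

\end{document}
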